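\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,array,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
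\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Convergence of Hessian-Gradient Dynamics via\\ the Range of the Stationarity Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time solvers with a selectable settling time are useful when an equilibrium must be computed by a deadline. Mudrik, Kaminer, Kragelund, and Clark obtain such solvers by imposing a decay law on the squared norm of a smoothed stationarity mapping. Their main convergence theorem treats strongly monotone games with shared convex constraints. This paper gives a short, self-contained proof of that theorem. The stationarity mapping is shown to be a diffeomorphism onto an explicit open convex set, and convergence follows from the continuity of its inverse. One inequality supplies the compactness of the sublevel sets, the existence of the smoothed and exact equilibria, and the smoothing error. The argument needs neither a bounded feasible set nor a Lipschitz pseudogradient, so both hypotheses are removed. It also determines the exact compactness threshold and shows that the Newton dynamics converge from every initial state.
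\end{abstract}

\begin{IEEEkeywords}
Lyapunov methods; generalized Nash equilibrium; constrained optimization; Fischer--Burmeister function; finite-time convergence.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{E}{quilibrium} problems with shared constraints arise whenever several agents draw on a common resource. The control-centric framework of Mudrik, Kaminer, Kragelund, and Clark~\cite{MKKC} solves them by feedback. The Karush--Kuhn--Tucker (KKT) conditions are smoothed into an equation $\bS(\z)=\bzero$, and the Hessian-gradient dynamics (HGD) make $V=\frac12\|\bS\|^2$ follow an exponential, finite-time (FT), fixed-time (FxT), or prescribed-time (PT) law. The decay itself is immediate from the chain rule. The work lies in showing that $\bS$ has a zero near the equilibrium and that the state cannot escape to infinity while $V$ decreases.

This is the content of~\cite[Thm.~VI.2]{MKKC}, the main result on generalized Nash equilibrium (GNE) seeking, whose setting also includes strongly convex programs and strongly convex-concave minimax problems. It gives regional convergence when the feasible set is bounded. It gives global convergence when the constraints are affine and independent and the pseudogradient is Lipschitz. The two clauses are proved by different methods, and the zero of $\bS$ is constructed by a third. The sequel~\cite{MKKC2} takes its compactness statement from~\cite{MKKC}, and we know of no other proof.

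The tools used here come from the literature on complementarity problems. The Fischer--Burmeister (FB) function appears in~\cite{Fischer} and its smoothing in~\cite{Kanzow}. Kanzow and Jiang~\cite{KJ} show, for strongly monotone variational inequalities, that the perturbed problems have unique solutions, which converge under the linear independence constraint qualification (LICQ). The closest antecedents of our approach are the theorems of Kojima, Mizuno, and Noma~\cite{KMN} and of Monteiro and Pang~\cite{MP}, which treat an interior-point residual map as a global homeomorphism. Hotta and Yoshise~\cite{HY} work outside the positive orthant by reading each level set of the Chen--Harker--Kanzow--Smale function as a shifted hyperbola. We borrow both ideas, but no result of those papers is invoked. More recently, FB residuals have been used with affine constraints in Newton iterations~\cite{RG} and in proportional-integral multiplier dynamics~\cite{LH}.

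Our contribution is a single argument for all of~\cite[Thm.~VI.2]{MKKC}, under weaker hypotheses. We compute the range of $\bS$: it consists of the residuals for which the correspondingly shifted constraints are strictly feasible. Slater's condition says that this range contains a ball about the origin, which gives the regional clause. Independent affine constraints make it the whole space, which gives the global clause. Table~\ref{tab:compare} lists what is replaced.

\begin{table}[t]
\centering
\caption{Steps in the proof of \cite[Thm.~VI.2]{MKKC}}
\label{tab:compare}
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\columnwidth}>{\raggedright\arraybackslash}p{0.47\columnwidth}>{\raggedright\arraybackslash}p{0.25\columnwidth}@{}}
\hline
\textbf{Step} & \textbf{In \cite{MKKC}} & \textbf{Here}\\
\hline
Compact sublevel sets & Escape modes, recession directions, normalized multipliers (Apps.~G, L) & Inequality~\eqref{eq:key}\\
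Existence & Auxiliary barrier variational inequalities and a cited existence theorem (App.~I) & \eqref{eq:key} and connectedness\\
Smoothing error & Two estimates and a bootstrap (App.~I) & \eqref{eq:key} at a zero\\
Global clause & Uniform singular value bound by a limit argument (Apps.~H, L) & One linear system\\
Convergence & \L{}ojasiewicz inequality and path length (Apps.~B, C) & Continuity of $\bS^{-1}$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:range} determines the range of $\bS$, and Section~\ref{sec:gne} deduces the theorem. Section~\ref{sec:other}, on which the theorem does not depend, recovers the companion results of~\cite{MKKC} for optimization and minimax problems. Section~\ref{sec:conc} gives closing remarks.

\section{Mathematical Background}\label{sec:back}
The constructions in this section are those of~\cite{MKKC}. We use the Euclidean norm for vectors and the spectral norm for matrices. Vector inequalities are componentwise, $\col$ stacks its arguments, and $\nabla$ applied to a vector-valued map is its Jacobian.

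\subsection{Problem Statement and Stationarity Mapping}
Let $\cG\colon\R^n\to\R^n$ be $\mathcal{C}^1$, let $\g\colon\R^n\to\R^p$ be $\mathcal{C}^2$, and let $\bA\in\R^{q\times n}$ and $\bb\in\R^q$. Either of $p$ and $q$ may be zero. In a game with $\mathcal{C}^2$ costs $J_i$, the map $\cG$ is the pseudogradient, with blocks $\nabla_{\x_i}J_i$. The shared feasible set is $\cX\coloneqq\{\x:\bA\x=\bb,\ \g(\x)\le\bzero\}$.

\begin{assumption}[Strong Monotonicity and Slater's Condition]\label{ass:main}
For some $m>0$ and all $\x,\y\in\R^n$,
\begin{equation}\label{eq:mono}
\ip{\cG(\x)-\cG(\y)}{\x-\y}\ge m\|\x-\y\|^2 .
\end{equation}
The functions $g_j$ are convex, the rows of $\bA$ are linearly independent, and some $\bar\x$ satisfies $\bA\bar\x=\bb$ and $\g(\bar\x)<\bzero$.
\end{assumption}

This is~\cite[Assumption~VI.1]{MKKC}, and it is in force unless stated otherwise. A variational GNE (v-GNE) is the primal part $\x^\star$ of a solution of the KKT system
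\begin{equation}\label{eq:kkt}
\begin{gathered}
\cG(\x^\star)+\nabla\g(\x^\star)^\top\blam^\star+\bA^\top\bmu^\star=\bzero,\\
\x^\star\in\cX,\qquad \blam^\star\ge\bzero,\qquad \ip{\blam^\star}{\g(\x^\star)}=0 .
\end{gathered}
\end{equation}
Every v-GNE solves the variational inequality
\begin{equation}\label{eq:vi}
\x^\star\in\cX,\qquad \ip{\cG(\x^\star)}{\y-\x^\star}\ge0\quad\forall\,\y\in\cX,
\end{equation}
because~\eqref{eq:kkt} and convexity bound this inner product below by $\ip{\blam^\star}{\g(\x^\star)-\g(\y)}\ge0$.

Let $\z=\col(\x,\blam,\bmu)\in\R^N$, where $N=n+p+q$. For $\eps>0$, the stationarity mapping is $\bS_\eps(\z)\coloneqq\col(\bs,\be,\br)$, where
\begin{subequations}\label{eq:S}
\begin{align}
\bs&=\cG(\x)+\nabla\g(\x)^\top\widetilde\blam+\bA^\top\bmu,\label{eq:s}\\
\be&=\bA\x-\bb,\label{eq:e}\\
r_j&=\sqrt{\lambda_j^2+g_j(\x)^2+\eps^2}-\lambda_j+g_j(\x),\label{eq:r}
\end{align}
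\end{subequations}
and $\widetilde\lambda_j\coloneqq\frac12\big(\lambda_j+(\lambda_j^2+\eps^2)^{1/2}\big)$. The quantity $\widetilde\lambda_j$ increases with $\lambda_j$ and satisfies
\begin{equation}\label{eq:tilde}
0<\widetilde\lambda_j-\max\{\lambda_j,0\}\le\eps/2 .
\end{equation}
The mapping is $\mathcal{C}^1$, and we write $\bS$ when $\eps$ is fixed.

\subsection{Feedback and Decay Laws}
Put $V\coloneqq\frac12\|\bS\|^2$ and $\Omega_c\coloneqq\{\z:V(\z)\le c\}$. The HGD are
\begin{equation}\label{eq:hgd}
\dot\z=-\,\sigma\big(V(\z),t\big)\,\frac{\nabla V(\z)}{\|\nabla V(\z)\|^2},
\end{equation}
where, with $a,b,T>0$ and $0<\gamma<1<\delta$,
\begin{equation}\label{eq:sigma}
\sigma(v,t)=
\begin{cases}
av & \text{(Exp)},\\
av^\gamma & \text{(FT)},\\
av^\gamma+bv^\delta & \text{(FxT)},\\
av/(T-t),\quad t<T & \text{(PT)}.
\end{cases}
\end{equation}
For $v_0>0$, the scalar problem $\dot v=-\sigma(v,t)$, $v(0)=v_0$, has a unique positive solution on a maximal interval $[0,\tau)$, and $v(t)\downarrow0$ as $t\uparrow\tau$. Indeed, separation of variables gives
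\begin{itemize}
\item Exp: $v=v_0e^{-at}$ and $\tau=\infty$;
\item FT: $\tau=v_0^{1-\gamma}/[a(1-\gamma)]$;
\item FxT: $\tau\le1/[a(1-\gamma)]+1/[b(\delta-1)]$;
\item PT: $v=v_0(1-t/T)^a$ and $\tau=T$.
\end{itemize}

\begin{definition}[Convergence With the Decay Law]\label{def:conv}
Let $v_0=V(\z(0))>0$. The dynamics converge with the decay law from $\z(0)$ if a solution exists and every maximal solution in $\{V>0\}$ is defined on $[0,\tau)$, satisfies $V(\z(t))=v(t)$, and tends to a zero of $V$ as $t\uparrow\tau$.
\end{definition}

A state at a zero of $V$ is held there, so the case $v_0=0$ is trivial. The definition refers to every solution because the right-hand side of~\eqref{eq:hgd} need only be continuous.

The main proof cites two classical results. One is the inverse function theorem. The other is Peano's theorem with continuation~\cite[Ch.~II]{Hartman}: for a continuous vector field on an open subset of $\R\times\R^N$, each initial point admits a maximal solution, and the forward graph of a maximal solution lies in no compact subset of that open set.

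\section{The Range of the Stationarity Mapping}\label{sec:range}
We show that the range of $\bS$ is
\begin{equation}\label{eq:R}
\begin{split}
\cR\coloneqq\{\col(\bs,\be,\br)\in\R^N:{}&\ \bA\y-\bb=\be\text{ and }\g(\y)<\br\\
&\ \text{for some }\y\in\R^n\}.
\end{split}
\end{equation}
Call such a $\y$ a witness. The set $\cR$ is convex because the $g_j$ are convex, and it contains $\bzero$, with witness $\bar\x$. It is also open. To see this, fix a right inverse $\bA^+$ of $\bA$. If $\y$ is a witness for $\col(\bs,\be,\br)$, then $\y+\bA^+(\be'-\be)$ is a witness for any sufficiently close $\col(\bs',\be',\br')$.

\subsection{An A Priori Inequality}
Let $\z$ be any state and $\bS(\z)=\col(\bs,\be,\br)$. Then
\begin{equation}\label{eq:hyp}
\begin{gathered}
\lambda_j+r_j>0,\qquad r_j-g_j(\x)>0,\\
(\lambda_j+r_j)\big(r_j-g_j(\x)\big)=\tfrac12(r_j^2+\eps^2).
\end{gathered}
\end{equation}
Indeed, if $\rho$ is the square root in~\eqref{eq:r}, the two factors are $\rho+g_j(\x)$ and $\rho-\lambda_j$, which are positive. The identity follows by squaring $r_j+\lambda_j-g_j(\x)=\rho$. We combine~\eqref{eq:hyp} with the gradient inequalities of a convex function,
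\begin{equation}\label{eq:cvx}
\ip{\nabla g_j(\x)}{\x-\y}\ge g_j(\x)-g_j(\y)\ge\ip{\nabla g_j(\y)}{\x-\y}.
\end{equation}

\begin{lemma}[A Priori Inequality]\label{lem:key}
Let $\bS(\z)=\col(\bs,\be,\br)$ and $w_j\coloneqq\max\{\lambda_j-|r_j|,0\}$. For every $\y$ with $\bA\y=\bA\x$,
\begin{multline}\label{eq:key}
m\|\x-\y\|^2+\ip{\cG(\y)-\bs}{\x-\y}+\ip{\bw}{\br-\g(\y)}\\
\le\tfrac12\big(\|\br\|^2+p\eps^2\big)
+\big(\|\br\|+\tfrac{\eps\sqrt p}{2}\big)\|\nabla\g(\y)\|\,\|\x-\y\|.
\end{multline}
\end{lemma}
\begin{proof}
Write $\widetilde\blam=\bw+\boldsymbol\theta$. By~\eqref{eq:hyp} and~\eqref{eq:tilde},
\[
0\le w_j\le\lambda_j+r_j,\qquad 0\le\theta_j\le|r_j|+\eps/2 .
\]
Take the inner product of~\eqref{eq:s} with $\x-\y\in\ker\bA$. Apply~\eqref{eq:mono} to $\cG$, the first inequality of~\eqref{eq:cvx} to the terms with $w_j$, and both inequalities to the terms with $\theta_j$:
\begin{align*}
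\ip{\bs-\cG(\y)}{\x-\y}\ge{}& m\|\x-\y\|^2+\ip{\bw}{\g(\x)-\g(\y)}\\
&+\ip{\boldsymbol\theta}{\nabla\g(\y)(\x-\y)} .
\end{align*}
By~\eqref{eq:hyp}, $\ip{\bw}{\br-\g(\x)}\le\frac12(\|\br\|^2+p\eps^2)$. Since $\|\boldsymbol\theta\|\le\|\br\|+\eps\sqrt p/2$, the Cauchy--Schwarz inequality gives~\eqref{eq:key}.
\end{proof}

At a zero of $\bS$, this is close to the computation behind~\cite[Lemma~IV.5(iii)]{MKKC}. Having it at every state lets us bound $\x$ and $\blam$ together, by the classical device of testing against a strictly feasible point.

\begin{lemma}[Boundedness]\label{lem:bdd}
If the sequence $\eps_k>0$ is bounded and $\bS_{\eps_k}(\z^k)$ converges to a point of $\cR$, then $\z^k$ is bounded.
\end{lemma}
\begin{proof}
Write $\bS_{\eps_k}(\z^k)=\col(\bs^k,\be^k,\br^k)\to\col(\bs,\be,\br)$, let $\y$ be a witness for the limit, and set $\y^k\coloneqq\y+\bA^+(\be^k-\be)$. Then $\bA\y^k=\bA\x^k$ and $\y^k\to\y$. Hence there is $d>0$ with $r_j^k-g_j(\y^k)\ge d$ for all $j$ and all large $k$. For these $k$, \eqref{eq:key} gives
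\[
m\|\x^k-\y^k\|^2+d\textstyle\sum_jw_j^k\le K\big(1+\|\x^k-\y^k\|\big),
\]
with $K$ independent of $k$. So $\x^k$ and $\bw^k\ge\bzero$ are bounded. Next, $-r_j^k<\lambda_j^k\le w_j^k+|r_j^k|$ bounds $\blam^k$. Finally, \eqref{eq:s} bounds $\bA^\top\bmu^k$, and $\bA^\top$ is injective.
\end{proof}

\subsection{Global Invertibility}
The next lemma is the standard monotonicity argument. Its second half is the nonsingularity step of~\cite{MKKC}, shortened by~\eqref{eq:hyp}.

\begin{lemma}[Injectivity]\label{lem:inj}
The mapping $\bS$ is injective, and $\nabla\bS(\z)$ is nonsingular for every $\z$.
\end{lemma}
\begin{proof}
Suppose $\bS(\z)=\bS(\z')$. Subtract the two instances of~\eqref{eq:s} and take the inner product with $\x-\x'\in\ker\bA$. By~\eqref{eq:mono}, \eqref{eq:cvx}, and the positivity of $\widetilde\lambda_j$ and $\widetilde\lambda'_j$,
\[
0\ge m\|\x-\x'\|^2+\textstyle\sum_j(\widetilde\lambda_j-\widetilde\lambda'_j)\big(g_j(\x)-g_j(\x')\big).
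\]
For fixed $r_j$, \eqref{eq:hyp} makes $g_j$ a strictly increasing function of $\lambda_j$, so each summand is nonnegative. Thus $\x=\x'$. Then $\blam=\blam'$ by~\eqref{eq:hyp}, and $\bmu=\bmu'$ by~\eqref{eq:s}.

Now suppose $\nabla\bS(\z)\col(\bxi,\boldsymbol\eta,\boldsymbol\nu)=\bzero$, and differentiate in this direction. From~\eqref{eq:e} we get $\bA\bxi=\bzero$. Since the derivative of $r_j$ vanishes, \eqref{eq:hyp} gives $\eta_j=\kappa_j\ip{\nabla g_j(\x)}{\bxi}$, where $\kappa_j=(\lambda_j+r_j)/(r_j-g_j(\x))>0$. The inner product of $\bxi$ with the derivative of~\eqref{eq:s} is therefore
\begin{align*}
0={}&\bxi^\top\nabla\cG(\x)\bxi+\sum_j\widetilde\lambda_j\,\bxi^\top\nabla^2g_j(\x)\bxi\\
&+\sum_j\frac{d\widetilde\lambda_j}{d\lambda_j}\,\kappa_j\ip{\nabla g_j(\x)}{\bxi}^2\ \ge\ m\|\bxi\|^2 .
\end{align*}
So $\bxi=\bzero$ and $\boldsymbol\eta=\bzero$. Then $\bA^\top\boldsymbol\nu=\bzero$, so $\boldsymbol\nu=\bzero$.
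\end{proof}

\begin{proposition}[Range]\label{prop:range}
For every $\eps>0$, the mapping $\bS$ is a $\mathcal{C}^1$ diffeomorphism of $\R^N$ onto $\cR$.
\end{proposition}
\begin{proof}
By~\eqref{eq:hyp}, $\x$ is a witness for $\bS(\z)$, so $\bS(\R^N)\subseteq\cR$. By Lemma~\ref{lem:inj} and the inverse function theorem, $\bS(\R^N)$ is open and $\bS$ is a diffeomorphism onto it. If $\bS(\z^k)$ converges to a point of $\cR$, then $\z^k$ has a cluster point by Lemma~\ref{lem:bdd}, and $\bS$ maps that cluster point to the limit. So $\bS(\R^N)$ is also closed in $\cR$. As $\cR$ is connected, $\bS(\R^N)=\cR$.
\end{proof}

\section{Generalized Nash Equilibrium Seeking}\label{sec:gne}
\subsection{Main Result}
Since $\cR$ is open and contains the origin, the threshold
\begin{equation}\label{eq:cstar}
c^\ast\coloneqq\tfrac12\dist\big(\bzero,\R^N\setminus\cR\big)^2
\end{equation}
is positive, with $c^\ast=\infty$ when $\cR=\R^N$. It depends only on the constraints, and not on $\cG$ or $\eps$.

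\begin{theorem}[Strongly Monotone Games]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\eps>0$, and choose any law in~\eqref{eq:sigma}.
\begin{enumerate}
\item[(i)] There is exactly one v-GNE $\x^\star$ and exactly one zero $\z^\star_\eps$ of $\bS$. The primal part of $\z^\star_\eps$ satisfies
\begin{equation}\label{eq:err}
\|\x^\star_\eps-\x^\star\|\le\eps\sqrt p\,\Big(\frac{\|\nabla\g(\x^\star)\|}{2m}+\frac1{\sqrt{2m}}\Big).
\end{equation}
\item[(ii)] From every $\z(0)$ with $V(\z(0))<c^\ast$, the HGD converge to $\z^\star_\eps$ with the decay law.
\item[(iii)] If $\g(\x)=\mathbf{C}\x-\mathbf{d}$ and $\big[\begin{smallmatrix}\bA\\ \mathbf{C}\end{smallmatrix}\big]$ has full row rank, then $c^\ast=\infty$, so (ii) covers every $\z(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:range}, $\z^\star_\eps\coloneqq\bS_\eps^{-1}(\bzero)$ exists and is unique. At this point $\bA\x=\bb$, and~\eqref{eq:hyp} reads
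\begin{equation}\label{eq:zero}
\lambda_j>0,\qquad g_j(\x)<0,\qquad \lambda_jg_j(\x)=-\eps^2/2 .
\end{equation}
By Lemma~\ref{lem:bdd}, the sequence $\z^\star_{1/k}$ has a cluster point. By~\eqref{eq:s}, \eqref{eq:tilde}, and~\eqref{eq:zero}, this point satisfies~\eqref{eq:kkt}, so a v-GNE exists.

Let $\x^\star$ be any solution of~\eqref{eq:vi}, and apply~\eqref{eq:key} with $\z=\z^\star_\eps$ and $\y=\x^\star$. Here $\bs=\bzero$ and $\br=\bzero$. Both inner products on the left are nonnegative, because $\x^\star_\eps\in\cX$ and $\g(\x^\star)\le\bzero$. Hence $\Delta\coloneqq\|\x^\star_\eps-\x^\star\|$ satisfies
\[
m\Delta^2\le\tfrac12p\eps^2+\tfrac12\eps\sqrt p\,\|\nabla\g(\x^\star)\|\,\Delta ,
\]
which implies~\eqref{eq:err}. In particular $\x^\star=\lim_{\eps\to0}\x^\star_\eps$. So~\eqref{eq:vi} has only one solution, and the v-GNE is unique.

(ii) Let $0<v_0=V(\z(0))<c^\ast$. The closed ball of radius $\sqrt{2v_0}$ about $\bzero$ lies in $\cR$, so its image $\Omega_{v_0}$ under $\bS^{-1}$ is compact. By Lemma~\ref{lem:inj}, $\nabla V=\nabla\bS^\top\bS\ne\bzero$ on $\{V>0\}$, so~\eqref{eq:hgd} is continuous there and has solutions. Let one be maximal, on $[0,t_1)$. The chain rule gives $\dot V=-\sigma(V,t)$, so $V(\z(t))=v(t)$ and $t_1\le\tau$. If $t_1<\tau$, its graph would lie in the compact set $[0,t_1]\times\{v(t_1)\le V\le v_0\}$, contrary to maximality. Thus $t_1=\tau$ and $\bS(\z(t))\to\bzero$. By continuity of $\bS^{-1}$, $\z(t)\to\z^\star_\eps$.

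(iii) For any $\be$ and $\br$, the system $\bA\y=\bb+\be$, $\mathbf{C}\y=\mathbf{d}+\br-\mathbf{1}$ has a solution, where $\mathbf{1}$ is the vector of ones. This solution is a witness, so $\cR=\R^N$.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Thm.~VI.2]{MKKC}, which assumes in addition that $\cX$ is bounded in (ii) and that $\cG$ is Lipschitz in (iii). The error bound quoted there has $\nabla\g(\x^\star_\eps)$ in place of $\nabla\g(\x^\star)$. That form follows too: if~\eqref{eq:cvx} is not applied to the terms with $\theta_j$, then~\eqref{eq:key} holds with $\nabla\g(\x)$ in place of $\nabla\g(\y)$.

\subsection{Consequences and Examples}
\begin{remark}[Exact Compactness Threshold]\label{rem:sharp}
The set $\Omega_c$ is compact if and only if $c<c^\ast$. Sufficiency was shown above. If $c^\ast\le c<\infty$, let $\mathbf{u}$ be a point of $\R^N\setminus\cR$ nearest to the origin. Then $\bS(\Omega_c)$ contains $t\mathbf{u}$ for $0\le t<1$ but not $\mathbf{u}$, so $\Omega_c$ is not compact.
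\end{remark}

\begin{exmp}[Computing the Threshold]
Let $q=0$. For the interval given by $\g(x)=\col(x-1,-x-1)$, the range is $\cR=\{r_1+r_2>-2\}$, so $c^\ast=1$. For $g(\x)=x_1^2-x_2$, every residual has a witness, so the HGD converge globally. The latter constraint is nonlinear and its feasible set is unbounded, so neither clause of~\cite[Thm.~VI.2]{MKKC} applies to it.
\end{exmp}

A Newton flow moves the residual along a straight line (see, e.g., \cite{Branin}). Since $\cR$ is convex, the Newton dynamics (ND) of~\cite{MKKC} need no threshold.

\begin{corollary}[Global Convergence of ND]\label{cor:nd}
Under Assumption~\ref{ass:main}, the dynamics $\dot\z=-\frac{\sigma(V,t)}{2V}\nabla\bS(\z)^{-1}\bS(\z)$ converge to $\z^\star_\eps$ with the decay law from every $\z(0)$.
\end{corollary}
\begin{proof}
The dynamics are equivalent to $\frac{d}{dt}\bS(\z)=-\frac{\sigma(V,t)}{2V}\bS(\z)$, which forces $V(\z(t))=v(t)$. Their unique solution is therefore
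\[
\z(t)=\bS^{-1}\Big(\sqrt{v(t)/v_0}\;\bS(\z(0))\Big).
\]
The segment from $\bS(\z(0))$ to $\bzero$ lies in $\cR$, so this solution is defined on $[0,\tau)$ and tends to $\z^\star_\eps$.
\end{proof}

\section{Constrained Optimization and Minimax Problems}\label{sec:other}
\subsection{Strongly Convex and Strongly Convex-Concave Cases}
Nothing above requires $\cG$ to come from a game. We may take $\cG=\nabla J$ for a strongly convex $J\in\mathcal{C}^2$, or $\cG=\col(\nabla_{\x_1}J,-\nabla_{\x_2}J)$ for a $\mathcal{C}^2$ function that is strongly convex in $\x_1$ and strongly concave in $\x_2$. Both satisfy~\eqref{eq:mono}, and~\eqref{eq:vi} then describes the minimizer or the saddle point in the sense of~\cite{MKKC}. The stationarity mappings used there agree with~\eqref{eq:S} up to the order of the blocks, which does not affect $V$. So Theorem~\ref{thm:main} gives the compactness and convergence statements of~\cite[Props.~IV.7, IV.8, Cors.~IV.9, V.2]{MKKC}. The two corollaries also estimate the multipliers, as follows.

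\begin{corollary}[Multiplier Error]\label{cor:mult}
Suppose LICQ holds at $\x^\star$, that is, the rows of $\bA$ and the gradients of the active $g_j$ are linearly independent. Then~\eqref{eq:kkt} has a unique solution $\z^\star$, and $\|\z^\star_\eps-\z^\star\|=O(\eps)$ as $\eps\to0$.
\end{corollary}
The proof, in Appendix~\ref{app:mult}, solves~\eqref{eq:s} for the active multipliers.

\subsection{Conditional Results}
Theorems~IV.6 and~V.1 of~\cite{MKKC} drop strong monotonicity. They assume instead that
\begin{equation}\label{eq:loj}
\|\nabla V\|\ge c_{\mathrm L}V^\alpha,\qquad c_{\mathrm L}>0,\quad \tfrac12\le\alpha<1,
\end{equation}
on a subset $\mathcal{N}$ of an open set $\mathcal{U}$. The initial state lies in $\Omega\coloneqq\{\z\in\mathcal{U}:V(\z)\le c\}$, where $c$ is chosen below the infimum of $V$ on $\overline{\mathcal{U}}\setminus\mathcal{N}$. With this choice, $\Omega=\{\z\in\overline{\mathcal{U}}:V(\z)\le c\}$ is closed and contained in $\mathcal{N}$. Part (i) below therefore gives the first theorem, and the two parts together give the second.

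\begin{proposition}[Conditional Convergence]\label{prop:cond}
Let $V\ge0$ be any $\mathcal{C}^1$ function on $\R^N$. Suppose $\Omega$ is closed in $\R^N$ and~\eqref{eq:loj} holds on $\Omega$.
\begin{enumerate}
\item[(i)] From every $\z(0)\in\Omega$, the HGD remain in $\Omega$ and converge with the decay law to a zero of $V$ in $\Omega$.
\item[(ii)] If $V=\frac12\|\bS\|^2$ with $\bS$ as in~\eqref{eq:S}, Assumption~\ref{ass:main} holds with $m=0$, and $\cX$ is compact, then $\Omega$ is compact and~\eqref{eq:vi} has a solution.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:cond}. Part (i) is the usual \L{}ojasiewicz length argument, as in~\cite{MKKC}, and is included for completeness.

\section{Conclusions}\label{sec:conc}
For strongly monotone problems with convex constraints, the smoothed stationarity mapping is a global change of coordinates onto a convex set, and in these coordinates $V$ is half the squared distance to the origin. The regional and global clauses of the convergence theorem of~\cite{MKKC} both reduce to the size of the largest ball about the origin in that set. The resulting threshold is exact for compactness of the sublevel sets and plays no role for ND. We have not determined whether the HGD can fail to converge from states above it.

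\appendices
\section{Proof of Corollary~\ref{cor:mult}}\label{app:mult}
\begin{proof}
Let $\mathcal{A}=\{j:g_j(\x^\star)=0\}$ and $\mathbf{M}(\x)=[\nabla\g_{\mathcal{A}}(\x)^\top\ \bA^\top]$. Near $\x^\star$ this matrix has full column rank, so $\mathbf{M}^+=(\mathbf{M}^\top\mathbf{M})^{-1}\mathbf{M}^\top$ and $\boldsymbol\zeta(\x)\coloneqq-\mathbf{M}^+(\x)\cG(\x)$ are $\mathcal{C}^1$ there. Every solution of~\eqref{eq:kkt} has $\lambda_j^\star=0$ for $j\notin\mathcal{A}$ and $\col(\blam^\star_{\mathcal{A}},\bmu^\star)=\boldsymbol\zeta(\x^\star)$, which proves uniqueness.

At $\z^\star_\eps$, \eqref{eq:err} and~\eqref{eq:zero} give $\lambda_j=O(\eps^2)$ for $j\notin\mathcal{A}$, and~\eqref{eq:tilde} gives $\widetilde\blam-\blam=O(\eps)$. So~\eqref{eq:s} becomes
\[
\cG(\x^\star_\eps)+\mathbf{M}(\x^\star_\eps)\col(\blam_{\mathcal{A}},\bmu)=O(\eps).
\]
Multiplying by $\mathbf{M}^+(\x^\star_\eps)$ and using~\eqref{eq:err} again, we obtain $\col(\blam_{\mathcal{A}},\bmu)=\boldsymbol\zeta(\x^\star_\eps)+O(\eps)=\boldsymbol\zeta(\x^\star)+O(\eps)$.
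\end{proof}

\section{Proof of Proposition~\ref{prop:cond}}\label{app:cond}
\begin{proof}
(i) Consider~\eqref{eq:hgd} on the open set $\mathcal{D}=\{\z\in\mathcal{U}:V>0,\ \nabla V\ne\bzero\}$, which contains $\Omega\cap\{V>0\}$ by~\eqref{eq:loj}. A maximal solution, on $[0,t_1)$, has $V(\z(t))=v(t)$ and so stays in $\Omega$. Its speed is $-\dot v/\|\nabla V\|\le-\dot v/(c_{\mathrm L}v^\alpha)$, so its length is at most $L\coloneqq c^{1-\alpha}/[c_{\mathrm L}(1-\alpha)]$. It therefore has a limit in the closed set $\Omega$ as $t\uparrow t_1$. If $t_1<\tau$, this limit lies in $\mathcal{D}$, contrary to maximality. So $t_1=\tau$, and $V$ vanishes at the limit.

(ii) The proof of Lemma~\ref{lem:key} is valid for $m=0$. At any zero of $\bS$, \eqref{eq:hyp} gives $\x\in\cX$ and $\bw=\blam>\bzero$. Since $\cX$ is compact, \eqref{eq:key} with $\y=\bar\x$ bounds $\ip{\blam}{-\g(\bar\x)}$ uniformly over the zeros. This bounds $\blam$, and then~\eqref{eq:s} bounds $\bmu$. By (i), every point of $\Omega$ is within distance $L$ of a zero, so $\Omega$ is compact. Finally, let $\Pi$ be the Euclidean projection onto $\cX$. By Brouwer's theorem, the continuous self-map $\x\mapsto\Pi(\x-\cG(\x))$ of the nonempty compact convex set $\cX$ has a fixed point, and any fixed point solves~\eqref{eq:vi}.
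\end{proof}

\end{document}
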